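# Square Waves and Metastable Helices in the Volterra Dynamics of Mamba-3

Claude

*Autonomous unpublished manuscript*

## Abstract

The dense-token limit of a Mamba-3 block is a causal Volterra equation on the sphere with a damped oscillatory kernel. We study this equation at large depth. For rough inputs, which include almost every Brownian path, and for arbitrary weights, tokens cannot collapse to a point with nonzero value vector if the integrated kernel at that point changes sign. For the identity value map and the content-free kernel $e^{-s}\cos\theta s$, we identify the limit. Rough inputs collapse if $\theta\log\theta<3\pi/2$, and converge to an explicit square wave if $\theta\log\theta>3\pi/2$.

Above this threshold we also describe the approach, for inputs that are $C^2$ with nonzero derivative near the first token. Here we assume a bound on the amplification of perturbations, which we verify on a $C^2$-open, $L^1$-dense set of inputs. The error on the $k$-th plateau at depth $t$ is $t^{-\gamma_k+o(1)}$, with explicit exponents that decay geometrically in $k$. The square wave fills only order $\log\log t$ memory horizons, and beyond it the tokens form a helix of frequency $\sqrt{\theta^2-1}$. For a nonempty open set of inputs, the helix lasts for a depth doubly exponential in the context length.

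## 1. Introduction

The particle picture of deep sequence models asks what repeated layers do to a prompt. For self-attention the answer is clustering, often after a long metastable phase [7, 8]. Causal attention with $V=I$ sends almost every prompt to its first token [9]. Chang et al. [2] brought Mamba-3 [10] into this picture by showing that its dense-token limit is a causal Volterra equation whose kernel is a damped oscillation. Their theorem concerns bounded depth. They left open the long-time behavior of the limit, including clustering and metastability.

We address that problem, with attention to what the oscillation does. The Volterra kernel is signed and has no row normalization, so a run of identical tokens can attract the next token or repel it, depending on the length of the run. Once repulsion is possible, collapse gives way to a pattern along the sequence. In the simplest block we find two patterns: a square wave, which is the limit, and a helix, which precedes it.

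Our contributions are:

1. an obstruction to collapse for arbitrary weights, and a global collapse theorem for the identity value map and a positive integrated kernel, both for rough inputs (Theorem 1);
2. the infinite-depth limit of rough inputs for the identity value map and content-free kernels, with a sharp threshold in the frequency (Theorem 2);
3. exact convergence exponents and doubly exponential metastability for one frequency above the threshold. These hold under a stability condition (Theorem 3) that we verify on open sets of inputs (Proposition 4).

Section 4 discusses limitations and related work.

## 2. Mamba-3 as a Volterra Flow

We rescale the tokens to the unit sphere $\mathcal S^{d-1}$, $d\ge2$, and measure the internal clock in memory horizons. The equation of [2] becomes

$$\partial_tu(x,t)=P_{u(x,t)}\int_0^xe^{-(x-\xi)}\,\kappa\big(x-\xi;u(x,t),u(\xi,t)\big)\,V(u(\xi,t))\,d\xi,\qquad x\in[0,L].\tag{1}$$

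Here $P_u=I-uu^\top$ and $\kappa(s;w,w')=\langle C(w),\mathcal R_\theta(s)B(w')\rangle$. The maps $B,C,V$ are smooth, and $\mathcal R_\theta(s)$ rotates the $m$-th state plane by $\theta[m]s$. Our $L$ and $\theta$ are the $a$ and $\theta/a$ of [2].

The right side of (1) is Lipschitz in the supremum norm. Every continuous input $u_0$ therefore has a unique solution, forward and backward in depth, and its restriction to $[0,x]$ depends only on the input there. The identity value map is available in the architecture because $\mathrm{SiLU}(z)-\mathrm{SiLU}(-z)=z$.

We call an input **rough** if it is continuous and is not Lipschitz on any set of positive measure. Almost every spherical Brownian path is rough, and so is a Baire-generic continuous path (Appendix B). Some restriction on inputs is necessary, since constant inputs are stationary when $V=\mathrm{id}$.

**Content-free kernels.** Suppose $V=\mathrm{id}$ and $B,C$ are constant, as when only Mamba-3's bias vectors are kept. The input-dependent step sizes remain, since they define the clock $x$. Equation (1) reads

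$$\partial_tu=P_uh,\qquad h(x,t)=(K*u)(x,t):=\int_0^xK(x-\xi)u(\xi,t)\,d\xi.\tag{2}$$

We assume $K(0)>0$ and normalize $K(0)=1$. The **basic kernel**, from $B=C$ and one frequency $\theta>0$, is $K(s)=e^{-s}\cos\theta s$. In that case put $g=(e^{-s}\sin\theta s)*u$. With primes denoting $\partial_x$, the scan state $(h,g)$ satisfies

$$h'=u-h-\theta g,\qquad g'=\theta h-g,\qquad |h|^2+|g|^2\le1.\tag{3}$$

**Square waves.** A square wave for $K$ is a function $\sigma:[0,L]\to\{\pm1\}$ that starts at $+1$ and has finitely many switches $x_1<x_2<\cdots$. We require that $H=K*\sigma$ satisfy $\sigma H>0$ on $(0,L]$ away from the switches, and that $H'(x_k-)\ne0$.

## 3. Main Results: Threshold, Square Wave and Helix

For a unit vector $e$, define the integrated kernel $\mu_e(x,w)=\int_0^xe^{-s}\kappa(s;w,e)\,ds$.

**Theorem 1 (Collapse criteria)** *Let $u$ solve (1) with a rough input.*

*(a) Let $e$ be a unit vector with $V(e)\neq0$. If $\mu_e(\cdot,e)$ takes both signs on $[0,L]$, then $u(\cdot,t)$ does not converge to $e$ in $L^1$.*

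*(b) Let $V=\mathrm{id}$ and $e=u_0(0)$. If $\kappa(0;e,e)>0$ and $\mu_e(x,w)>0$ for all $x\in(0,L]$ and $w\in\mathcal S^{d-1}$, then $u(x,t)\to e$ for almost every $x$.*

Part (b) covers Mamba-2 with $V=\mathrm{id}$ and any positive content kernel, and the input may wander over the whole sphere.

For tied maps $B=C$ and one frequency, $\mu_e(x,e)=|B(e)|^2\mu(x)$, where

$$\mu(x)=\int_0^xe^{-s}\cos\theta s\,ds=\frac{1+e^{-x}(\theta\sin\theta x-\cos\theta x)}{1+\theta^2}.$$

The lowest local minimum of $\mu$ on $(0,\infty)$ is at $x=3\pi/(2\theta)$. It is negative exactly when $\theta>\theta_*$, where

$$\boxed{\theta_*\log\theta_*=3\pi/2,\qquad\theta_*\approx3.64.}$$

Thus, for tied maps with $\theta>\theta_*$ and $L\ge3\pi/(2\theta)$, no rough input collapses to a point where $B$ and $V$ are nonzero. The next theorem shows that this threshold is sharp.

**Theorem 2 (Infinite-depth limit)** *Suppose $K$ has a square wave $\sigma$. For every rough input, the solution of (2) satisfies*
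$$u(x,t)\longrightarrow\sigma(x)\,u_0(0)\quad\text{for almost every }x.$$
*For the basic kernel, $\sigma\equiv1$ if $\theta<\theta_*$. If $\theta>\theta_*$, a square wave exists on the whole half-line, and each of its plateaus has length between $\pi/\theta$ and $3\pi/(2\theta)$.*

For the rest of this section, take the basic kernel with $\theta>\theta_*$. Define

$$f_k=1+|H'(x_k-)|,\qquad q_k=\frac{f_k-1}{f_k+1},\qquad\gamma_k=2q_1\cdots q_k.$$

Lemma 7 shows that $1<f_1<2$, that $q_k$ increases to some $q_\infty<1$, and that $x_{k+1}-x_k$ tends to a limit $\ell_\infty$. Fix $0<\eta<(2/f_1-1)/10$ and set

$$c_\theta=\frac{\ell_\infty}{\log(1/q_\infty)},\qquad\Xi(t)=c_\theta\log\log t,\qquad\omega=\sqrt{\theta^2-1}.$$

**Stability condition.** An infinitesimal perturbation of the single token at $x$ is multiplied between depths $s$ and $s'$ by $\exp(-\int_s^{s'}\langle h,u\rangle\,d\tau)$. We exclude stretched-exponential amplification shortly before depth $t$:

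$$-\int_s^{s'}\langle h,u\rangle(x,\tau)\,d\tau\le t^\eta\qquad\text{for all }x\in[0,L],\quad t-t^{1-7\eta}\le s\le s'\le t.\tag{S}$$

A **germ** is a $C^2$ input on a sufficiently short interval $[0,x_0]$, with $e=u_0(0)$ and $b=u_0'(0)\ne0$.

**Theorem 3 (Exponents and helix)** *Fix a germ and $\varepsilon,R>0$. As $t\to\infty$, the following hold uniformly over all $L\le\eta\log t$ and all continuous extensions of the germ to $[0,L]$ that satisfy (S) at depth $t$.*

*(i) Fix $k\ge1$ and a compact interval $I\subset(x_k,x_{k+1})$ of positive length. If $I\subset[0,L]$, then*
$$\max_{x\in I}|u(x,t)-\sigma(x)e|=t^{-\gamma_k+o(1)}.$$

*(ii) Before position $\Xi(t)$ the tokens form the square wave:*
$$\int_0^{\min\{L,(1-\varepsilon)\Xi(t)\}}|u(x,t)-\sigma(x)e|\,dx=o(1).$$

*(iii) After it they form a helix. For $(1+\varepsilon)\Xi(t)\le x\le L-R$, there is a phase $\varphi=\varphi(x,t)$ such that*
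$$u(x+s,t)=\cos(\omega s+\varphi)\,e+\sin(\omega s+\varphi)\,\frac b{|b|}+o(1),\qquad0\le s\le R.$$

Call an input **aligned** if it begins with a germ and $\langle h,u\rangle>0$ on $(0,L]$ at all sufficiently large depths. An aligned input satisfies (S) for all large $t$.

**Proposition 4 (Inputs satisfying the stability condition)**

*(a) For every $L$, the aligned $C^2$ inputs form an open subset of $C^2([0,L];\mathcal S^{d-1})$ that is dense for the $L^1$ distance.*

*(b) Every germ extends to an input on $[0,\infty)$ that satisfies (S), with $L=\eta\log t$, at every large $t$. For each large $L$, there is a nonempty set of continuous extensions to $[0,L]$, open in the supremum norm, that satisfy (S) at every $t\ge e^{L/\eta}$.*

**Remark (doubly exponential metastability).** Fix a germ and a large $L$, and take an input from the open set in (b). By Theorem 3(ii), it converges to the square wave. Yet by Theorem 3(iii), the second half of the context is locally within $o(1)$ of a helix, as $L\to\infty$, throughout

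$$e^{L/\eta}\le t\le\exp\exp\big(L/(3c_\theta)\big).$$

The mechanism is visible in $J=g\wedge h$, which measures how far the scan state is from rank one. Slow relaxation near the first token keeps $|J|$ of order $t^{-2}$ on the first plateau. At the $k$-th switch, $h$ passes close to zero, and $|J|$ is raised to the power $q_k$. After order $\log\log t$ switches, $|J|$ is of order one. A Lyapunov function along the sequence then drives the state to the helix.

## 4. Discussion

All results concern the fixed-clock equation, with the number of tokens sent to infinity first. Theorem 1 allows content-dependent $B$ and $C$, while Theorems 2 and 3 do not. We do not treat $\theta=\theta_*$. We also do not prove that (S) holds for almost every input. The obstacle is that a token could linger exponentially close to an unstable trajectory.

Equation (1) is due to Chang et al. [2]. Their follow-up [3] and the kinetic theory of causal attention in [6] derive limit equations at finite depth. The closest long-time results concern finitely many tokens without rotation. Nguyen et al. [12] prove convergence to $\pm u_1(0)$ for a shared-gate Mamba model, and Cheng et al. [4] show that depth linear in the length suffices under uniform positivity. The metastable times proved for attention in [7] are exponential in the inverse temperature. Here the delay is doubly exponential in the length, and it comes from the sign changes of the kernel.

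Several ingredients are classical. Helices are the twisted states of oscillator rings [13], which also occur in attention with rotary embeddings [14]. Lemma 7 uses the return-map method for relay oscillators [1]. Near a switch, the stationary equation reduces to the pursuit-curve equation [11]. Passage through non-Lipschitz points of ODEs is studied more generally in [5].

**Appendix organization.** Appendix A treats the layer at the first token, and Appendix B proves Theorems 1 and 2. Appendix C studies stationary profiles. Appendices D and E prove Theorem 3 and Proposition 4.

From now on $c,C$ denote positive constants. For equation (2) we write $v=\partial_tu$ and $p=\langle h,u\rangle$, so that $h=pu+v$.

## Appendix A. The Layer at the First Token

**Lemma 5** *Let $V=\mathrm{id}$, $e=u_0(0)$ and $\kappa(0;e,e)>0$. For small $x_0$, $u\to e$ uniformly on $[0,x_0]$. For the basic kernel and a germ, put $m=\min(x,1/t)$. Then, on $[0,x_0]$ and for $t\ge2$,*
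$$|u-e|\le Cm,\qquad0\le\mu-p\le Cxm^2,\qquad|v|\le Cm^2,$$
$$\Big|v+b\int_0^x\xi e^{-\xi t}d\xi\Big|\le Ct^{-3}\log t.$$

**Step 1: A comparison function.** Let $\mathcal A_kf(x)=\int_0^xk\,(f(\xi)-f(x))\,d\xi$, where $c\le k(x,\xi,t)\le C$. The equation $\partial_tf=\mathcal A_kf$ has a comparison principle, by Grönwall's inequality for the positive part of a difference.

Let $f_0$ be continuous and nondecreasing with $f_0(0)=0$, and set
$$f(x,t)=\int_0^xe^{-c\xi t}\,df_0(\xi).$$
Then $\partial_tf=\mathcal A_cf\ge\mathcal A_kf$, so $f$ is a supersolution. It tends to zero uniformly. If $f_0=x^n$, then $f\le Cm^n$.

**Step 2: Convergence.** The coordinate $w=u/\langle e,u\rangle-e$ solves $\partial_tw=\mathcal A_kw$ with
$$k=e^{-(x-\xi)}\kappa\,\frac{\langle e,u(\xi)\rangle}{\langle e,u(x)\rangle}.$$
For small $x_0$, we have $c\le k\le C$ while the tokens stay in a small cap around $e$. Since $|w|$ is a subsolution, Step 1 with $f_0(x)=\max_{[0,x]}|w(\cdot,0)|$ shows that they stay there and converge to $e$.

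For a germ this gives $|u-e|\le Cm$. Hence $\mu-p=\frac12\int_0^xK|u(\xi)-u(x)|^2d\xi$ lies in $[0,Cxm^2]$.

**Step 3: The velocity.** Differentiating (2) gives
$$\partial_tv=K*v-pv-\big(\langle K*v,u\rangle+|v|^2\big)u.$$
Thus $\partial_t|v|\le\mathcal A_K|v|+(\mu-p)|v|$. The coefficient $\sup_x(\mu-p)$ is integrable in $t$, and $v(x,0)=-bx^2/2+O(x^3)$. Step 1 gives $|v|\le Cm^2$.

Since $\langle v(\xi),u(x)\rangle=\langle v(\xi),u(x)-u(\xi)\rangle$, it follows that $\partial_tv=\mathcal A_Kv+O(xm^3)$. The function $\chi=\int_0^x\xi e^{-\xi t}d\xi$ satisfies $\partial_t\chi=\mathcal A_1\chi=\mathcal A_K\chi+O(xm^3)$, because $|K-1|\le Cx$.

So $v+b\chi$ has initial value $O(x^3)$ and forcing $O(xm^3)$. In Duhamel's formula, bound the forcing at depth $s$ by $Cx^4$ for $s\le t/2$, and by $Cxt^{-3}$ afterward. Step 1 yields
$$|v+b\chi|\le Ct^{-3}+Ct\cdot t^{-4}+Ct^{-3}\int_{t/2}^t\frac{ds}{1+t-s}\le Ct^{-3}\log t.\qquad\blacksquare$$

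## Appendix B. Proofs of Theorems 1 and 2

Let $F(x,t;w)$ be the right side of (1) with $u(x,t)$ replaced by $w$. It is Lipschitz in $(x,w)$, uniformly in $t$. Roughness enters through the following observation.

**Lemma 6 (Trapping)** *Let $D(t)$ be the distance between trajectories of $F(x,t;\cdot)$ and $F(x',t;\cdot)$. Suppose $\dot D\ge\lambda(t)D-C|x-x'|$ and $\int_0^t\lambda\ge ct-C$ for all $t\ge0$. Then $D(0)\le C'|x-x'|$. In particular, for a rough input, any measurable set of tokens whose pairs satisfy these bounds with common constants is null.*

**Proof** Multiply by $\exp(-\int_0^t\lambda)$, integrate over $[0,\infty)$, and use $D\le2$. ∎

On any bounded initial interval of depths one may take $\lambda=-C$.

**Examples of rough inputs.** Suppose $u_0$ is $n$-Lipschitz on a set with density point $x$. Then the fraction of $y\in(x,x+\delta)$ with $|u_0(y)-u_0(x)|\le n\delta$ tends to one as $\delta\to0$. For Brownian motion and fixed $x$, this fraction tends to zero in mean. Fubini's theorem gives roughness almost surely.

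Next, the inputs that are $n$-Lipschitz on some compact set of measure at least $1/n$ form a closed set, by Hausdorff compactness. This set has empty interior, since it contains no sufficiently steep sawtooth. Hence generic inputs are rough.

**Proof of Theorem 1(a).** Suppose $u\to e$ in $L^1$. Then $F(x,t;w)\to\mu_e(x,w)P_wV(e)$ in $C^1$ as a function of $w$, uniformly in $x$. Integrating (1) over $I\times[t,t+1]$ and letting $t\to\infty$ gives $\int_I\mu_e(x,e)\,dx\,P_eV(e)=0$ for every interval $I$. So $V(e)=\lambda e$ with $\lambda\ne0$.

Choose an interval $I$ on which $\lambda\mu_e(x,e)\le-c$. The limiting field has derivative $-\lambda\mu_e(x,e)\,\mathrm{Id}$ at $e$. Hence there are a cap $U$ around $e$ and a depth $t_0$ with the following property. For $x\in I$ and $t\ge t_0$, the field $F$ points outward on $\partial U$ and satisfies $\langle F(w)-F(w'),w-w'\rangle\ge c'|w-w'|^2$ on $U$.

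A token outside $U$ after $t_0$ never returns. Convergence in $L^1$ therefore forces almost every token of $I$ to stay in $U$. This contradicts Lemma 6. ∎

**Proof of Theorem 1(b).** Let $Y$ be maximal such that $u\to e$ almost everywhere on $[0,Y]$. Lemma 5 gives $Y>0$. Suppose $Y<L$.

For $x\in[Y,Y+\delta]$ and large $t$, the field $F$ is $O(\delta)$-close in $C^1$ to $\mu_e(Y,w)P_we$. For small $\delta$, each such token either enters a small invariant cap around $e$ or stays forever in an expanding cap around $-e$. The second kind form a null set, by Lemma 6.

Let $\alpha$ be the essential supremum of $\limsup_t|u-e|$ over $[Y,Y+\delta]$. By Fatou's lemma, $F$ differs from $\mu_e(x,w)P_we$ by at most $C\delta\alpha+o(1)$. Linear attraction near $e$ gives $\alpha\le C'\delta\alpha$. Thus $\alpha=0$ for small $\delta$, contradicting maximality. ∎

**Proof of Theorem 2.** The statements about $\sigma$ follow from the formula for $\mu$ and from Lemma 7 below. Let $e=u_0(0)$, and let $Y$ be maximal such that $u\to\sigma e$ almost everywhere on $[0,Y]$. Again $Y>0$. Suppose $Y<L$.

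**Step 1: The field lies in a cone.** Put $H_Y(x)=\int_0^YK(x-\xi)\sigma(\xi)\,d\xi$ and $N(x)=\int_0^{x-Y}K$. There are $\delta>0$ and $f>1$ such that $K>0$ on $[0,\delta]$, $\sigma$ is constant on $(Y,Y+\delta]$, and
$$\sigma(x)H_Y(x)\ge fN(x)\quad\text{on }(Y,Y+\delta].$$
This is clear if $H(Y)\ne0$. At a switch it follows from $\sigma(Y+)H_Y'(Y)=1+|H'(Y-)|>1$.

With $n=\sigma(Y+)e$, we have
$$h(x,t)=|H_Y(x)|\,n+\int_Y^xK(x-\xi)u(\xi,t)\,d\xi+o(1).\tag{4}$$
Fix $\alpha_0\in(\arcsin(1/f),\pi/2)$. For $x\ge Y+\varepsilon$ and $t\ge t_0(\varepsilon)$, the angle between $h$ and $n$ is at most $\alpha_0$, and $\langle h,n\rangle\ge c(\varepsilon)$.

**Step 2: Almost every token enters the cone.** Let $\beta$ be the angle between $u$ and $n$. If $h$ is within angle $\alpha<\pi/2$ of $n$, then
$$\partial_t\cos\beta\ge|h|\sin\beta\,(\cos\alpha\sin\beta-\sin\alpha\,|\cos\beta|).$$
This is positive for $\alpha<\beta<\pi-\alpha$. Call a token *trapped* if $\beta\ge\pi-\alpha_0$ for all $t\ge t_0$. For every other token, $\limsup\beta\le\limsup\angle(h,n)$.

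For a trapped token, $y=\langle u,n\rangle\le-\cos\alpha_0$, and
$$-p=\partial_t\log|y|+\langle h,n\rangle/|y|.$$
Hence $-\int_0^tp\ge ct-C$. The distance $D$ between the tokens at $x$ and $x'$ satisfies
$$\dot D\ge-\tfrac12\big(p(x)+p(x')\big)D-|h(x)-h(x')|.$$
Lemma 6 shows that the trapped tokens form a null set, for each $\varepsilon$.

**Step 3: The cone closes.** Let $\alpha\le\alpha_0$ be the supremum of $\limsup_t\angle(h,n)$ over $(Y,Y+\delta]$. Apply Step 2 and Fatou's lemma to (4). Asymptotically, the part of $h$ orthogonal to $n$ is at most $N\sin\alpha$, and $\langle h,n\rangle$ is at least $N(1+\cos\alpha)$. Thus $\tan\alpha\le\tan(\alpha/2)$, so $\alpha=0$. This contradicts the maximality of $Y$. ∎

## Appendix C. Stationary Profiles

From here on we use the basic kernel with $\theta>\theta_*$. The square wave corresponds to the scalar system
$$H'=\sigma-H-\theta G,\qquad G'=\theta H-G,\qquad\sigma=\operatorname{sign}H.$$
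Up to an overall sign, each plateau is an *arc*: a solution with $\sigma=1$ starting from $(H,G)=(0,-f/\theta)$, where $f\ge0$.

**Lemma 7 (Return map)** *Each arc first returns to $H=0$ transversally, after a length $\ell(f)\in(\pi/\theta,3\pi/(2\theta))$. Let $M(f)$ be the value of $\theta G$ there. Then $\ell$ and $M$ are smooth. The sequence $f_0=0$, $f_k=M(f_{k-1})$ satisfies $1<f_1<2$ and increases to a fixed point $f_\infty$ with $0<M'(f_\infty)<1$.*

**Proof** On the arc, $H=\mu+f\phi$ with $\phi=\theta^{-1}e^{-x}\sin\theta x$. This is positive on $(0,\pi/\theta]$ and negative at $3\pi/(2\theta)$.

Also $H''+2H'+(1+\theta^2)H=1$, so the energy $H'^2+(1+\theta^2)H^2-2H$ decreases. A double zero would force $H\ge0$ afterward, so the first zero is simple. Write $s_0=1+f$ and $s_1=-H'(\ell)$ for the entry and exit speeds. Then $0<s_1<s_0$ and $M(f)=1+s_1$. In particular $1<f_1<2$, and these $f_k$ agree with those of Section 3.

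Differentiate $s_1$ in $f$, using $H(\ell)=0$ and the Wronskian of $H'$ and $\phi$. This gives
$$M'=\frac{(H'\phi'-H''\phi)(\ell)}{s_1}=\frac{s_0}{s_1}e^{-2\ell}>0.$$
So $f_k$ increases. It is bounded because $|G|\le1$, and therefore converges to a fixed point, at which $s_0=s_1+2$.

Put $\beta=1/(1+\theta^2)$. The quantity $\theta^2(H-\beta)^2+(H'+H-\beta)^2$ is proportional to $e^{-2x}$, so
$$s_1^2+2\beta s_1+\beta=e^{-2\ell}(s_0^2-2\beta s_0+\beta).$$
Since $3.6<\theta_*<3.7$, we have $\beta<1/13$ and $e^{-2\ell}>\theta_*^{-2}>1/14$. At the fixed point the right side exceeds $1/4$, which forces $s_1>1/4$. Therefore
$$M'(f_\infty)=\frac{s_1+2\beta+\beta/s_1}{s_1+2-2\beta+\beta/s_0}<1.\qquad\blacksquare$$

Now consider the vector system (3). Write $\rho=|h|$ and $\hat h=h/\rho$, and let $r=u-\hat h$ be the lag of a token behind its field. Let $J=g\wedge h$, and let $\psi$ be the angle between $g$ and $h$. Then $|J|=\rho|g|\sin\psi\le\rho$. Define
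$$\mathcal F=\tfrac12|\theta g-h|^2+\tfrac12(\theta^2+1)\rho^2-\rho-\tfrac14(\theta^2-1)\log|J|.$$

**Lemma 8 (Identities along the sequence)** *Where $J\ne0$,*
$$J'=(1/\rho-2)J+g\wedge r,\tag{5}$$
$$\big(\log\tan\tfrac\psi2\big)'=\theta\Big(\frac{|g|}\rho-\frac\rho{|g|}\Big)+O\Big(\frac{|r|}{|J|}\Big),\tag{6}$$
$$\mathcal F'=-\frac{(1-2\rho)^2\,\big[2(\theta^2+1)\rho+\theta^2-1\big]}{4\rho}+O\Big(\frac{|r|}{|J|}\Big).\tag{7}$$
*If $r\equiv0$, every solution with $J\ne0$ approaches the set*
$$\mathcal H=\{|h|=|g|=1/2,\ \langle g,h\rangle=1/(4\theta)\},$$
*uniformly over compact sets of initial states. On $\mathcal H$, the direction $\hat h$ turns at speed $\omega$ in the oriented plane of $J$.*

**Proof** Equation (5) is immediate from (3). With $\hat g=g/|g|$, we have
$$\hat h'=P_{\hat h}(r-\theta g)/\rho,\qquad\hat g'=\theta P_{\hat g}h/|g|.\tag{8}$$
Differentiating $\cos\psi=\langle\hat g,\hat h\rangle$ gives (6).

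When $r=0$,
$$(\theta g-h)'=\big((\theta^2+1)\rho-1\big)\hat h,\qquad\langle\theta g-h,\hat h\rangle=1-2\rho-\rho'.$$
So the first three terms of $\mathcal F$ have derivative $((\theta^2+1)\rho-1)(1-2\rho)$. Combining this with (5) and factoring gives (7). The terms containing $r$ are $O(|r|/|J|)$.

Sublevel sets of $\mathcal F$ in the unit ball are compact subsets of $\{J\ne0\}$. For $r\equiv0$, LaSalle's principle shows that solutions approach an invariant set on which $\rho\equiv1/2$. There $\rho'=0$ gives $\langle g,h\rangle=1/(4\theta)$, and then $\langle g,h\rangle'=0$ gives $|g|=1/2$.

The function $\mathcal F$ is constant on $\mathcal H$, so $\mathcal H$ is its set of minimizers. Hence $\mathcal H$ is stable, and attraction is uniform on compact sets. Finally, $\hat h\wedge\hat h'=\theta J/\rho^2$, which has norm $\omega$ on $\mathcal H$. ∎

## Appendix D. Proof of Theorem 3

Constants depend only on $\theta$, $\eta$, $x_0$, the $C^2$ norm of the germ, and a lower bound for $|b|$. For later use we allow $x_0\le L\le\eta\log t+1$.

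**Step 1: A rotating frame.** Define
$$\Omega(\tau)=-\tau^{-2}(be^\top-eb^\top),\qquad z=v-\Omega u,\qquad Z(x,\tau)=\|\dot\Omega(\tau)\|+\int_0^x|z(\xi,\tau)|\,d\xi.$$
The vector field in (2) commutes with rotations. So $z$ solves the linearization of (2) with forcing $-\dot\Omega u$. Since $z\perp u$ and $|K|\le1$,
$$\partial_\tau|z|\le-p|z|+Z,\qquad|\partial_\tau h|\le Z+|b|\tau^{-2}.\tag{9}$$
Lemma 5 and the identity $\int_0^\infty\!\int_x^\infty\xi e^{-\xi\tau}d\xi\,dx=2\tau^{-3}$ give $Z(x_0,\tau)\le C\tau^{-3}\log\tau$.

Fix a large $t$. From now on $\rho,J,r,\psi$ are evaluated at depth $t$. Put $E(x)=\exp\int_{x_0}^xd\xi/\rho$. We will prove that
$$\rho\ge t^{-1+10\eta},\qquad E\le t^{2+3\eta}|J|\tag{10}$$
on $[x_0,L]$. In Steps 2 and 3 we assume (10) on $[x_0,Y]$ and show that both inequalities are strict there. The case $Y=x_0$ follows from (12) below, which at $x_0$ uses only Lemma 5. Note that (10) implies $\log E\le3\log t$.

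**Step 2: Tokens follow their field.** Set
$$\zeta=1/\log t,\qquad W=t^{1-7\eta},\qquad\Delta=t^{1-8\eta}.$$
Divide $[x_0,Y]$ into cells by $X_0=x_0$ and $X_{j+1}=\min(X_j+\zeta\rho_j,Y)$, where $\rho_j=\rho(X_j)$. Since $|h'|\le C$, we have $\rho=(1+O(\zeta))\rho_j$ on cell $j$. Each full cell adds $\zeta(1+O(\zeta))$ to $\log E$, so there are $O(\log^2t)$ cells. The depths $\tau_j=t-W+j\Delta$ are therefore all $t-W+o(W)$.

We claim that $Z(X_j,\tau)\le D_j$ for $\tau\in[\tau_j,t]$, where
$$D_0=Ct^{-3}\log t,\qquad D_{j+1}=(1+\zeta+C\zeta^2)D_j.$$
This recursion and (10) give $D_j\le Ct^{-3}(\log t)E(X_j)\le t^{-1+4\eta}\rho_j$.

Assume the claim for $j$. By (9), $h(X_j,\cdot)$ varies by at most $W(D_j+Ct^{-2})=o(\zeta\rho_j)$ on $[\tau_j,t]$. So, with $n_j=\hat h(X_j,t)$,
$$h(x,\tau)=\rho_j\big(n_j+O(\zeta)\big)\quad\text{on }[X_j,X_{j+1}]\times[\tau_j,t].$$
For a token in this cell, $y=\langle u,n_j\rangle$ satisfies
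$$\partial_\tau y=\rho_j\big(1-y^2+O(\zeta)\big),\qquad p=\rho_j\big(y+O(\zeta)\big).$$

Because $\rho_j\Delta\ge t^{2\eta}$, condition (S) forces $y>-1/2$ at some depth in $[\tau_j,\tau_j+\Delta/4]$. This is the only use of (S). Within a further depth $C\rho_j^{-1}\log(1/\zeta)$, the token reaches $y\ge1-C\zeta$ and stays there. Thus $p\ge(1-C\zeta)\rho_j$ on the cell for $\tau\in[\tau_j+\Delta/2,t]$.

On the cell, $Z\le D_j+\zeta\rho_j\sup_{\rm cell}|z|$. Applying Grönwall's inequality to (9) gives, for $\tau\in[\tau_{j+1},t]$,
$$\sup_{\rm cell}|z|\le(1+C\zeta)D_j/\rho_j+C\exp(-t^{2\eta}/4).$$
The last term is negligible. Integrating over the cell proves the claim for $j+1$.

At depth $t$ we conclude that $p>0$ and $|z|\le t^{-1+4\eta}|J|/\rho$ on $[x_0,Y]$. When $p>0$ we have $|r|\le2|v|/\rho$. Hence
$$\frac{|r|}{|J|}\le\frac2\rho\Big(\frac{|b|}{t^2|J|}+t^{-6\eta}\Big).\tag{11}$$

**Step 3: The first plateau and the first switch.** Fix a small $\delta>0$. All statements in this step are for $x\le Y$.

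By Lemma 5, (11) and continuous dependence in (3), we have $(h,g,u)\to(\mu e,\nu e,e)$ uniformly on $[0,x_1-\delta]$. Here $\nu(x)=\theta\int_0^xe^{-(x-\xi)}\mu(\xi)\,d\xi$, which is positive on $(0,x_1]$. On the same interval, $t^2v$ is bounded and tends to $-b$ for $x>0$, and $\int|1/p-1/\mu|\to0$.

Substituting $u=(h-v)/p$ into (3) gives the exact equation
$$J'=(1/p-2)J-(g\wedge v)/p.$$
Let $\mathcal E(x)=\exp\int_{x_0}^x(1/\mu-2)$. Near zero, $\mathcal E\asymp x$, $|g|\le Cx^2$ and $|J|\le Cx^3$. Variation of constants from $x=0$ therefore yields
$$t^2J(x)\longrightarrow(e\wedge b)\,\mathcal E(x)\int_0^x\frac{\nu}{\mu\,\mathcal E}\,d\xi,\tag{12}$$
uniformly on $[x_0,x_1-\delta]$. The scalar factor is positive and tends to infinity as $x\uparrow x_1$. Thus (10) is strict on this interval, and $|J(x_1-\delta)|\ge100|b|t^{-2}$ if $\delta$ is small.

On $I_1=[x_1-\delta,x_1+\delta]$, the bounded derivatives in (3) give $\rho=O(\delta)$ and $\theta g=f_1e+O(\delta)$. By (5) and (11), $(\log|J|)'\ge1/(2\rho)$ there. Consequently
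$$\int_{I_1}\frac{|r|}{|J|}\le\frac{4|b|}{t^2|J(x_1-\delta)|}+o(1).\tag{13}$$
With $Q(x)=\int_{x_1-\delta}^xd\xi/\rho$, equations (5) and (6) give
$$\log|J|=-2\log t+Q+O_\delta(1),$$
$$\log\tan\tfrac\psi2=-2\log t+(f_1+O(\delta))Q+O_\delta(1).$$
Since $\rho\ge|J|/\sin\psi$,
$$\log\rho\ge\max\big\{Q-2\log t,\ -(f_1-1+O(\delta))Q\big\}-O_\delta(1)\ge-\gamma'\log t.$$
Here $\gamma'=2(1-1/f_1)+O(\delta)$, which is less than $1-10\eta$ for small $\delta$.

On $I_1$, the component $\langle h,e\rangle$ starts at $(f_1-1)\delta+O(\delta^2)$ and decreases at rate at least $f_1-1-O(\delta)$. So $\psi>\pi/2$ at $x_1+\delta$. The two logarithmic formulas then give $|J(x_1+\delta)|\ge t^{-\gamma'}$.

Beyond $I_1$, as long as $|J|\ge t^{-1}$, estimate (11) gives $\int|r|/|J|\le Ct^{-6\eta}\log E=o(1)$. The first three terms of $\mathcal F$ are bounded, so (7) keeps $|J|\ge ct^{-\gamma'}$. The condition $|J|\ge t^{-1}$ therefore persists, and $\rho\ge|J|$ makes the first inequality in (10) strict.

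Integrating (5) gives $E\le Ct^2e^{2x}|J|\le Ct^{2+2\eta}|J|$, so the second is strict too. Hence (10) holds on $[x_0,L]$. We have also shown that, at depth $t$,
$$p>0,\qquad\int_{x_0}^L\frac{|r|}{|J|}\le C,\qquad|J(x')|\ge c|J(x)|\quad(x_0\le x\le x'\le L).\tag{14}$$

Finally, (5), (12) and (13), with $\delta$ arbitrarily small, show that
$$J/|J|\longrightarrow(e\wedge b)/|b|\quad\text{uniformly on }[x_0,L].\tag{15}$$

**Step 4: Successive switches.** Fix a small $\delta$, and then a much smaller $\delta_1$. Let $Y_*\le L$ be maximal such that
$$|(h,g)-(He,Ge)|\le\delta^2\quad\text{and}\quad|J|\le\delta_1\qquad\text{on }[x_0,Y_*].\tag{16}$$
We work on $[x_0,Y_*]$. On $I_k=[x_k-\delta,x_k+\delta]$ we have $\theta|g|=f_k+O(\delta)$. Off these intervals, $\rho\ge c\delta$. Both estimates are uniform in $k$, by Lemma 7.

*The exponent law.* Let $\Lambda_-$ and $\Lambda_+$ be the values of $\log(1/|J|)$ at the two ends of $I_k$, and let $Q=\int_{I_k}1/\rho$. The angle $\psi$ is acute at the left end and obtuse at the right end. At both ends, $\sin\psi\asymp_\delta|J|$. By (5), (6) and (14),
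$$\Lambda_--\Lambda_+=Q+O(1),\qquad\Lambda_-+\Lambda_+=(f_k+O(\delta))Q+O_\delta(1).$$
Between consecutive intervals $I_k$, the quantity $\log|J|$ changes by $O_\delta(1)$. Writing $\Lambda_k=\log(1/|J(x_k+\delta)|)$, we obtain
$$\Lambda_k=(q_k+O(\delta))\Lambda_{k-1}+O_\delta(1),\qquad\Lambda_0=2\log t.\tag{17}$$

For small $\delta_1$, it follows that $|J|$ grows at least geometrically from one plateau to the next. Put $\Theta(x)=t^{-1}+|J(x)|$. Sums of $\Theta$ or $\Theta^{1/2}$ over the plateaus before $x$ are then bounded by a constant times the value at $x$.

*The axis.* By (8), the line spanned by $h$ turns at speed $O_\delta(|J|+|r|)$ off the intervals $I_k$. On those intervals, the line spanned by $g$ turns at speed $O(|J|)$. At their endpoints, the two lines differ by $O_\delta(|J|)$. Also $\hat h(x_0)=e+O(1/t)$. Summing with (14) gives
$$|P_eh|+|P_eg|\le C_\delta\Theta.\tag{18}$$

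*The phase.* The components $\tilde H=\langle h,e\rangle$ and $\tilde G=\langle g,e\rangle$ solve the scalar system with $\sigma$ replaced by $\langle u,e\rangle$. On $I_k$ we have $|\tilde H'|\ge f_k-1-O(\delta)\ge c$. So $\tilde H$ has one zero $y_k$ in each complete $I_k$, and none off these intervals.

By (18),
$$|u-\operatorname{sign}(\tilde H)e|\le|r|+C_\delta\min(1,\Theta/|\tilde H|).$$
The integral of this defect from the preceding zero up to $x$ is at most $C_\delta\Theta(x)^{1/2}$. Compare with the exact arc through $(0,\tilde G(y_{k-1}))$. By transversality, $\tilde f_k=\theta|\tilde G(y_k)|$ satisfies
$$\tilde f_k=M(\tilde f_{k-1})+O_\delta\big(\Theta(y_k)^{1/2}\big),$$
$$y_k-y_{k-1}=\ell(\tilde f_{k-1})+O_\delta\big(\Theta(y_k)^{1/2}\big),$$
with $y_0=\tilde f_0=0$.

By (16), $\tilde f_k=f_k+O(\delta^2)$. Lemma 7 therefore makes $M$ a uniform contraction in all but a fixed number of these steps. Hence
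$$\sum_{j\le k}|\tilde f_j-f_j|+|y_k-x_k|\le C_\delta\Theta(y_k)^{1/2}.$$
Comparing the last, incomplete arc in the same way gives
$$|(h,g)-(He,Ge)|(x)+\int_0^x|u-\sigma e|\le C_\delta\Theta(x)^{1/2}.\tag{19}$$

For small $\delta_1$, the first inequality in (16) is thus strict. So either $Y_*=L$ or $|J(Y_*)|=\delta_1$.

**Step 5: Conclusion.** Since $q_k\to q_\infty$ and $x_k/k\to\ell_\infty$, recursion (17) reaches the level $|J|=\delta_1$ at position $(1+O(\delta)+o(1))\Xi(t)$, unless it first reaches $L$. If $\delta$ is small compared with $\varepsilon$, it also gives $|J|=o(1)$ up to $(1-\varepsilon)\Xi(t)$. Estimate (19) proves (ii).

For (i), recursion (17) with $\delta$ arbitrarily small gives $|J|=t^{-\gamma_k+o(1)}$ on $I$. There $\rho\ge c$, $\gamma_k<1$, and $|r|=o(|J|)$ by (11). The upper bound follows from (18).

For the lower bound, (8) gives $\hat h\wedge\hat h'=\theta J/\rho^2+o(|J|)$ and $|\hat h'|\le C|J|$ on $I$. Integrate over $I$, using (15) and $\hat h\to\sigma e$. The values of $\hat h$ at the two ends differ by at least $c\min_I|J|$. The same holds for $u$, which proves (i).

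For (iii), (14) gives $\rho\ge|J|\ge c\delta_1$ on $[Y_*,L]$, and (11) gives $r\to0$ uniformly there. Fix a large $R'$. For large $t$, every $x$ in (iii) satisfies $x-R'\ge Y_*$. On $[x-R',x+R]$, the state is within $o(1)$ of the solution with $r\equiv0$ and the same value at $x-R'$. By Lemma 8, that solution is arbitrarily close to $\mathcal H$ at $x$ when $R'$ is large. Equation (15) identifies the oriented plane. ∎

## Appendix E. Proof of Proposition 4

By Lemma 5, $p>0$ on $(0,x_0]$ at all large depths.

**Step 1: Persistence and openness.** Let $t_1$ be large, with $L\le\eta\log t_1+1$. Suppose $p>0$ on $[x_0,L]\times[t_1-t_1^{1-7\eta},t_1]$. At a first later depth where $p$ vanished, (S) would hold, and (14) would give $p>0$. So $p$ stays positive forever.

Positivity on this compact rectangle survives small uniform changes of the input. The required size of $t_1$ is locally uniform in the $C^2$ germ. This proves the openness in (a). It also shows that alignment survives small uniform changes that fix the germ.

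**Step 2: Extension.** Let an input be given on $[0,Y]$, where $x_0\le Y<L\le\eta\log t+1$ and $t$ is large. Suppose $p>0$ on $(0,Y]\times[t-3W,t]$. We extend the input so that $p>0$ on $(0,L]$ at all depths from $t-2W$ on.

Run Steps 2 and 3 of Appendix D with $\tau_j=t-3W+j\Delta$, and make $Y$ a cell endpoint. This changes only the constants. For cells before $Y$, positivity of $p$ replaces (S).

Suppose the input has been defined up to $X_j\ge Y$. By causality, $\rho_j$ and $n_j$ are already determined. At depth $\tau_j$, set all tokens of the next cell equal to $u(X_j,\tau_j)$, and define their input by solving (2) backward. This is a continuous extension.

These tokens have $\langle u,n_j\rangle>0$ at $\tau_j$, by the preceding cell or by Lemma 5. So (S) is not needed for them, and the induction continues to $L$. It gives $p>0$ throughout $[t-2W,t]$, and Step 1 applies.

**Step 3: Proof of (b).** For all large integers $n$ in turn, apply Step 2 at depth $t_n=e^{n/\eta}$ to extend the input to $[0,n+1]$. The resulting input has $p>0$ on $(0,n+1]$ at all depths from $t_n-2t_n^{1-7\eta}$ on. This gives (S) with $L=\eta\log t$ for all large $t$. Restricting to $[0,L]$ and applying Step 1 with $t_1=e^{L/\eta}$ gives the open set.

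**Step 4: Density.** It suffices to approximate a Lipschitz target $\bar u$. Start with any germ on a very short interval, and extend it from left to right while keeping it aligned. Across arbitrarily short neighborhoods of the switches, use Step 2. It remains to follow $\bar u$ across a compact part of a plateau.

Suppose the input is aligned up to a point $Y$ of that part. By Theorem 3(ii), it converges to $\sigma e$ in $L^1([0,Y])$. The cone bound in the proof of Theorem 2 then holds on $[Y,Y+\delta]$ for $t\ge t_0$. Here $\delta$ is uniform on the compact part, and $t_0$ does not depend on how the input is continued.

For each $x\in[Y,Y+\delta]$, the equation $\dot w=P_wh(x,t)$ has a trapped trajectory. Indeed, the initial points that remain in the cap $\{\beta\ge\pi-\alpha_0\}$ during $[t_0,t]$ form nested nonempty compact sets. By Lemma 6, the trapped initial point $w_*(x)$ is unique and $C$-Lipschitz in $x$, with $C$ independent of the continuation. Alignment gives $u_0(Y)\ne w_*(Y)$.

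Divide $[Y,Y+\delta]$ into intervals of a small length $\lambda$. At a left endpoint $y$, the point $w_*(y)$ is determined by the input already chosen. Assume inductively that $|u_0(y)-w_*(y)|>C\lambda$.

The complement of a small cap is path connected, even when $d=2$. Within the first fraction $\lambda$ of the interval, move $u_0$ to a point that is within $O(\lambda)$ of $\bar u(y)$ and farther than $2C\lambda$ from $w_*(y)$. Stay farther than $C\lambda$ from $w_*(y)$ along the way, and keep $u_0$ constant on the rest of the interval. The inductive assumption then holds at the next endpoint, and the total $L^1$ error is $O(\lambda)$.

No token in $[Y,Y+\delta]$ is trapped. By compactness, they all leave the cap by a common depth. The proof of Theorem 2 now gives $h\to He$ and $u\to\sigma e$ uniformly on this interval. Hence $p>0$ there at large depth, and the extension is aligned.

After finitely many extensions we reach $L$. By Step 1, we may smooth the input away from the germ without losing alignment. ∎
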